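# A short proof of the asymptotic normality of the Nadaraya-Watson estimator for non-stationary mixtures of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aspirot, Bertin and Perera stated a central limit theorem for the Nadaraya-Watson estimator when a functional regressor switches between finitely many stationary regimes. We give a short self-contained proof, based on a fixed number of blocks and Taylor's formula. We also show that the assumptions printed in their 2007 preprint are incompatible, so that the literal statement holds vacuously. Our block argument does not use this fact. It works under a corrected dependence assumption, which relaxes their truncation and moment conditions and takes their factorization condition in the weighted form that their proof uses. An example shows that the corrected assumptions can be met with positive variance, and that the weights cannot be omitted.

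Keywords: Non-parametric regression, functional data, asymptotic normality, non-stationarity, triangular arrays.

AMS subject classification: 62G08, 62G20, 60F05.

## 1 Introduction

Let $\mathcal D$ be a linear space with a semi-norm $\|\cdot\|$. Consider the observations

$$Y_i=\phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,Z_i),\qquad i=0,\dots,n-1, \tag{1}$$

where $\phi:\mathcal D\to\mathbb R$ and $\varphi:\mathcal D\times\mathbb R\to\mathcal D$. The errors are centered and independent of the regressors. The $\mathcal D$-valued process $\xi$ is stationary and independent of $Z$. The process $Z$ takes its values in $\{z_1,\dots,z_m\}$ and need not be stationary or weakly dependent. At a fixed $x\in\mathcal D$, the Nadaraya-Watson estimator is

$$\widehat\phi_n(x)=\frac{\sum_{i<n}Y_iK_n(X_i)}{\sum_{i<n}K_n(X_i)},\qquad K_n(u)=K\Big(\frac{\|u-x\|}{h_n}\Big), \tag{2}$$

with $0/0=0$.

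In finite dimension, the asymptotic normality of (2) goes back to Rosenblatt ([2]) for independent data and to Robinson ([3]) for time series. Masry ([4]) treated stationary mixing functional data. The result for model (1) is Theorem 1 of Aspirot, Bertin and Perera ([1]). Following Perera ([5], [6]), they condition on $Z$ and sum over its level sets. They quote the underlying central limit theorem from Tablar's thesis. A proof is given by Marrón and Tablar ([7], Theorem 2.1), and [1] together with [7] is the closest earlier work.

The proof in [7] uses Bernstein's big and small blocks ([8]). Two sequences of block lengths are tuned to the rate of dependence, the big blocks are replaced by independent copies, Lyapunov's theorem is applied, and the variance is reassembled from a growing number of blocks. Big and small blocks are also used in later work on functional regression ([9], [10]).

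We cut the sample into $q$ equal intervals and keep $q$ fixed while $n\to\infty$. Each interval then carries exactly the fraction $1/q$ of the limiting variance, and only $q-1$ factorization errors occur. Taylor's formula leaves a total error $O(q^{-1/2})$. No tuning, independent copies or other central limit theorem is needed. Taking limits in this order is an idea from the theory of asymptotically independent increments (Rosén [11]; Billingsley [12], Section 19). The conditioning on $Z$ and the removal of the truncation are as in [1] and [7]. For the bias we use the standard remark that the centering is a weighted average of $\phi$. This replaces Lemma 2 of [1] and removes three conditions from Theorem 2 of [1].

The dependence assumption $(A_4)$ of [1] has two defects. Throughout, [1] means the preprint of July 6, 2007.

- It truncates the summands at a fixed level *after* they have been normalized. This contradicts the other assumptions (Proposition 2).
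- Its factorization condition is printed for weights that do not depend on the time index. The proof in [1] uses it for weights that depend on $Z_i$, and the first form does not imply the second (Section 4).

We therefore prove the theorem both under the printed assumption $(A_4)$, where it is vacuous, and under a corrected assumption $(A_4^*)$, where it is not. The normalization, centering and variance formula are those of [1].

Section 2 states the dependence conditions and the central limit theorem for arrays. Section 3 states the results on the estimator, and Section 4 applies them to an example. The proofs are in Section 5 and do not depend on Section 4.

## 2 Preliminaries

For $B\subset\mathbb N$ and a real sequence $V=(V_i)_{i\in\mathbb N}$, put

$$B_n=B\cap\{0,\dots,n-1\},\qquad S_n(B,V)=n^{-1/2}\sum_{i\in B_n}V_i .$$

We write $|B|$ for the cardinal of $B$ and $\overset{w}{\Longrightarrow}$ for convergence in law.

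### 2.1 Dependence conditions

**Definition 1.** *For each $n$, let $V^n=(V^{1,n},\dots,V^{M,n})$ be an $\mathbb R^M$-valued process indexed by $\mathbb N$. The array $V^n$ belongs to the class $B^*$ if there are centered stationary processes $V^{n,J}$, $J=1,2,\dots$, with the following properties for all $l,l'\le M$, all $k\ge 0$, all $n,J$ and all $B\subset\mathbb N$.*

*$(C_1)$ We have $|E[V_0^{l,n,J}V_k^{l',n,J}]|\le\gamma(k)$, where $\sum_k\gamma(k)<\infty$, and the following limits exist:*

$$\gamma^J(l,l',k)=\lim_{n\to\infty}E[V_0^{l,n,J}V_k^{l',n,J}],\qquad \gamma(l,l',k)=\lim_{J\to\infty}\gamma^J(l,l',k).$$

*$(C_2)$ We have $E[S_n(B,V^{l,n}-V^{l,n,J})^2]\le b(J)$, where $b(J)\to0$.*

*$(C_3)$ We have $E[S_n(B,V^{l,n,J})^4]\le C(J)\{(|B_n|/n)^2+\delta_n\}$, where $\delta_n\to0$.*

*$(C_4)$ For any fixed $J$, $\lambda\in\mathbb R^M$ and $A^1,\dots,A^M\subset\mathbb N$, set*

$$T_n(B)=\sum_{l=1}^M\lambda_lS_n(A^l\cap B,V^{l,n,J}),\qquad \chi_n(B)=Ee^{\mathrm iT_n(B)}. \tag{3}$$

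*Then $\chi_n(B\cup C)-\chi_n(B)\chi_n(C)\to0$, uniformly over intervals $B,C$ at distance at least $\sqrt n$.*

The class $B(\mathbb N)$ of [1] consists of centered stationary arrays with absolutely summable covariances in each row, which satisfy conditions $(H_2)$–$(H_5)$. These compare with Definition 1 as follows.

- In [1], $V_i^{n,J}$ must be the variable $V_i^n1_{\{\|V_i^n\|\le J\}}$ minus its mean, the norm being Euclidean. We allow any approximation.
- $(H_2)(i)$ and $(H_5)$ together are $(C_1)$.
- $(H_2)(ii)$ is $(C_2)$ with the smaller bound $b(J)|B_n|/n$.
- $(H_3)$ is $(C_3)$ with $\delta_n=0$.
- $(H_4)$ bounds the difference in $(C_4)$, for all disjoint sets $B,C$, by a constant $g_J$ times a function of their distance that vanishes at infinity.

Condition $(H_4)$ is printed only for $A^1=\dots=A^M=\mathbb N$, which we call the *unweighted* form. Section 5.1 of [1] applies the scalar theorem to $\sum_l\lambda_lV_i^{l,n}1_{\{i\in A^l\}}$, and so uses the *weighted* form, with general sets $A^l$. When $(H_4)$ is read in the weighted form, the list above shows that $B(\mathbb N)\subset B^*$.

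### 2.2 Central limit theorem for triangular arrays

**Proposition 1.** *Let $V^n$ belong to $B^*$. Let $A^1,\dots,A^M\subset\mathbb N$ be such that the limits*

$$F(l,l',k)=\lim_{n\to\infty}\frac1n\big|\{i<n:\ i\in A^l,\ i+k\in A^{l'}\}\big| \tag{4}$$

*exist for all $l,l'$ and all $k\ge0$. Then*

$$\big(S_n(A^1,V^{1,n}),\dots,S_n(A^M,V^{M,n})\big)\overset{w}{\Longrightarrow}N_M(0,\Sigma),$$

*where*

$$\Sigma(l,l')=\gamma(l,l',0)F(l,l',0)+\sum_{k\ge1}\big\{\gamma(l,l',k)F(l,l',k)+\gamma(l',l,k)F(l',l,k)\big\}. \tag{5}$$

## 3 Results

With $\psi$ as in $(A_1)$ below, write $\widehat\phi_n(x)=g_n/f_n$, where

$$g_n=\frac1{n\psi(h_n)}\sum_{i<n}Y_iK_n(X_i),\qquad f_n=\frac1{n\psi(h_n)}\sum_{i<n}K_n(X_i).$$

For $1\le l\le m$, put

$$X_i^{(l)}=\varphi(\xi_i,z_l),\qquad D_l=\|X_0^{(l)}-x\|,\qquad A^l=A^{m+l}=\{i:Z_i=z_l\},$$

$$\mu_{l,n}=E[K_n(X_0^{(l)})\phi(X_0^{(l)})],\qquad \mu_{m+l,n}=E[K_n(X_0^{(l)})].$$

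As in [1], define the $\mathbb R^{2m}$-valued array $\tilde X^n$ by

$$\tilde X_i^{l,n}=\frac{K_n(X_i^{(l)})\{\phi(X_i^{(l)})+\varepsilon_i\}-\mu_{l,n}}{\sqrt{\psi(h_n)}},\qquad \tilde X_i^{m+l,n}=\frac{K_n(X_i^{(l)})-\mu_{m+l,n}}{\sqrt{\psi(h_n)}}.$$

### 3.1 Assumptions

Here are the assumptions of [1], with the dependence on $x$ mostly suppressed.

$(A_1)$ There are positive functions $\psi,\psi_1,\dots,\psi_m$, constants $c_l$ and a set $\Delta\subset\{1,\dots,m\}$ such that $P(D_l\le h)=c_l\psi_l(h)$ for $h>0$, and $\psi_l(h)/\psi(h)\to1_{\{l\in\Delta\}}$ as $h\to0$.

$(A_2)$ Each $\psi_l$ is differentiable, and $\frac h{\psi_l(h)}\int_0^1K(u)\psi_l'(uh)\,du\to d_l$ as $h\to0$.

$(A_3)$ The process $Z$ is regular: for its level sets, the limits (4) exist almost surely and are not random. The limits $p_l=\lim_nE|A_n^l|/n$ exist, and

$$\sqrt{n\psi(h_n)}\ \frac{|A_n^l|-E|A_n^l|}{n}\to0\quad\text{in probability.}$$

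$(A_4)$ The array $\tilde X^n$ belongs to $B(\mathbb N)$.

$(A_5)$ $\phi$ is continuous.

$(A_6)$ $f_n\to f(x)$ in probability, where $f(x)=\sum_{l\in\Delta}p_lc_ld_l>0$.

$(A_7)$ $K\ge0$, and $K$ has support $[0,1]$.

$(A_8)$ $h_n\to0$ and $n\psi(h_n)\to\infty$.

The corrected dependence assumption is the following.

$(A_4^*)$ The array $\tilde X^n$ is independent of $Z$ and belongs to $B^*$.

**Remarks on the assumptions.**

- The independence in $(A_4^*)$ holds when $Z$ is independent of the pair $(\xi,\varepsilon)$. It is used tacitly in [1] to condition on $Z$.
- Under $(A_4^*)$ one may truncate the errors and leave the factor $\psi(h_n)^{-1/2}$ alone. The term $\delta_n$ makes room for the diagonal part of the fourth moment, whose natural order is $1/(n\psi(h_n))$.

### 3.2 Asymptotic normality of $\widehat\phi_n(x)$

Let $\Sigma$ be the matrix (5) for $\tilde X^n$ and the level sets of $Z$. Set

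$$a_1=\sum_{l,l'\le m}\Sigma(l,l'),\qquad a_2=\sum_{l\le m<l'}\Sigma(l,l'),\qquad a_3=\sum_{l,l'>m}\Sigma(l,l').$$

**Theorem 1.** *Assume $(A_1)$–$(A_3)$, $(A_5)$–$(A_8)$, and either $(A_4)$ or $(A_4^*)$. Then*

$$\sqrt{n\psi(h_n)}\Big(\widehat\phi_n(x)-\frac{Eg_n}{Ef_n}\Big)\overset{w}{\Longrightarrow}N_1(0,\sigma^2(x)),\qquad \sigma^2(x)=\frac{a_1-2a_2\phi(x)+a_3\phi^2(x)}{f^2(x)}.$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $|\phi(u)-\phi(x)|\le L\|u-x\|^\beta$ for all $u$, with $L,\beta>0$, and that $h_n^\beta\sqrt{n\psi(h_n)}\to0$. Then*

$$\sqrt{n\psi(h_n)}\big(\widehat\phi_n(x)-\phi(x)\big)\overset{w}{\Longrightarrow}N_1(0,\sigma^2(x)).$$

Thus conditions $(B_2)$, $(B_4)$ and the first half of $(B_3)$ in Theorem 2 of [1] are not needed.

The last proposition is the reason for introducing $(A_4^*)$.

**Proposition 2.** *Assume $(A_1)$, $(A_2)$, $(A_7)$, $h_n\to0$ and $f(x)>0$. Then $\tilde X^n$ does not satisfy $(H_2)(ii)$. Hence no model satisfies $(A_1)$–$(A_8)$ as printed, whichever form of $(H_4)$ is meant.*

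## 4 Application to a periodic model

### 4.1 A model satisfying the corrected assumptions

Take $\mathcal D=\mathbb R^2$ with $\|(u,v)\|=|u|$. Take $x=0$, $\phi=0$, $K=1_{[0,1]}$, and $h_n\to0$ with $nh_n\to\infty$. Let $(\eta_i)_{i\in\mathbb Z}$ be standard exponential and $(\zeta_i)_{i\in\mathbb Z}$ standard normal variables, all independent. For a fixed $s\in\{-1,1\}$, put

$$\xi_i=(\eta_i,\eta_{i+s}),\qquad \varepsilon_i=\zeta_i+\zeta_{i+1}.$$

Let $Z$ be the sequence $1,2,3,1,2,3,\dots$. Let $\varphi((u,v),z)$ equal $(v,0)$, $(u,0)$, $(u+v,0)$ for $z=1,2,3$ respectively.

Then $(A_1)$–$(A_3)$ hold with $\psi(h)=h$, $\Delta=\{1,2\}$, $c_l=d_l=1$ and $p_l=1/3$. The rows of $\tilde X^n$ are centered, stationary and 1-dependent, with second moments $O(1)$ and fourth moments $O(1/h_n)$. Since $Ef_n\to2/3$ and $\operatorname{Var}f_n=O(1/(nh_n))$, $(A_6)$ holds.

To check $(A_4^*)$, take $V^{n,J}=\tilde X^n$. Then $(C_2)$ and $(C_4)$ are immediate. For $(C_1)$, note that $h_n^{-1}E[K_n(X_0^{(l)})K_n(X_k^{(l')})]$ tends to 1 if both first coordinates are the same variable $\eta_j$, and to 0 otherwise. For $(C_3)$, expand the fourth power of the sum over $B_n$. There are $O(|B_n|^2)$ bounded terms made of two independent pairs, and $O(|B_n|)$ other non-zero terms, each $O(1/h_n)$. So $(C_3)$ holds with $\delta_n=1/(nh_n)$.

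Formula (5) gives $a_1=\frac43+\frac23\,1_{\{s=1\}}$. By Theorem 1, $\sqrt{nh_n}\,\widehat\phi_n(0)$ is asymptotically normal, with variance $9/2$ if $s=1$ and $3$ if $s=-1$.

### 4.2 The weights cannot be omitted

Now let $s$ be a fair random sign, independent of the other variables. Conditions $(C_1)$–$(C_3)$, $(A_1)$–$(A_3)$ and $(A_5)$–$(A_8)$ still hold, by averaging over $s$.

Given $s$, the sum $\sum_{i\in B_n}\tilde X_i^n$ splits into independent terms, one for each maximal interval of $B_n$. Reversing time in such an interval exchanges the laws for $s=1$ and $s=-1$, and leaves the sum unchanged. Hence the law of $\sum_{i\in B_n}\tilde X_i^n$ does not depend on $s$. It follows that the unweighted factorization is exact for all sets at distance at least 2. Nevertheless,

$$\sqrt{nh_n}\,\widehat\phi_n(0)\overset{w}{\Longrightarrow}\tfrac12N_1(0,9/2)+\tfrac12N_1(0,3),$$

and this mixture is not normal. So the unweighted form of $(H_4)$ cannot replace $(C_4)$ in $(A_4^*)$.

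The same construction applies to Proposition 1 of [1]. If the $\eta_i$ are fair signs, then $V_i=(\eta_i,\eta_{i+s})$ belongs to $B(\mathbb N)$ as printed. However, $S_n(3\mathbb N+1,V^1)-S_n(3\mathbb N,V^2)$ converges in law to the equal mixture of the point mass at 0 and $N_1(0,2/3)$.

## 5 Proof of the propositions and theorems

### 5.1 Proof of Proposition 1

Fix $\lambda\in\mathbb R^M$ and $J$, and use the notation (3). Let $w_0=1$ and $w_k=2$ for $k\ge1$. By stationarity, for $B\subset\{0,\dots,n-1\}$,

$$ET_n(B)^2=\sum_{k\ge0}w_k\sum_{l,l'}\lambda_l\lambda_{l'}\,E[V_0^{l,n,J}V_k^{l',n,J}]\ \frac{|\{i\in A^l\cap B:\ i+k\in A^{l'}\cap B\}|}{n}. \tag{6}$$

In particular, $ET_n(B)^2=O(|B|/n)$ by $(C_1)$. Fix an integer $q\ge1$, and let $I_j=\mathbb N\cap[(j-1)n/q,\,jn/q)$ for $1\le j\le q$.

*One block.* For $B=I_j$, the count in (6) differs by at most $k$ from the difference of the counts in (4) taken up to $jn/q$ and up to $(j-1)n/q$. So the fraction in (6) tends to $F(l,l',k)/q$. By $(C_1)$ and dominated convergence,

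$$ET_n(I_j)^2\to\frac{v_J}{q},\qquad\text{where}\quad v_J=\sum_{k\ge0}w_k\sum_{l,l'}\lambda_l\lambda_{l'}\gamma^J(l,l',k)F(l,l',k).$$

By $(C_3)$ and Minkowski's inequality, $\limsup_nET_n(I_j)^4\le C(J)\|\lambda\|_1^4\,q^{-2}$. For a centered variable $T$, Taylor's formula gives

$$\big|Ee^{\mathrm iT}-1+\tfrac12ET^2\big|\le\tfrac16E|T|^3\le\tfrac16(ET^4)^{3/4}.$$

Also $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. Therefore, with a constant $c$ that does not depend on $q$ or $j$,

$$\limsup_{n\to\infty}\big|\chi_n(I_j)-e^{-v_J/(2q)}\big|\le c\,q^{-3/2}. \tag{7}$$

*All the blocks.* For $j\ge2$, let $B=I_1\cup\dots\cup I_{j-1}$, and let $C$ be $I_j$ without its first $\lceil\sqrt n\rceil$ points. By (6) and $|e^{\mathrm iu}-e^{\mathrm iv}|\le|u-v|$, deleting these points changes $\chi_n(B\cup I_j)$ and $\chi_n(I_j)$ by $O(n^{-1/4})$. So $(C_4)$, applied to $B$ and $C$, gives $\chi_n(B\cup I_j)-\chi_n(B)\chi_n(I_j)\to0$. Using this for $j=2,\dots,q$, we get

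$$\chi_n(\mathbb N)-\prod_{j=1}^q\chi_n(I_j)\to0.$$

For complex numbers of modulus at most 1, $|\prod y_j-\prod y_j'|\le\sum|y_j-y_j'|$. Hence (7) yields

$$\limsup_{n\to\infty}\big|\chi_n(\mathbb N)-e^{-v_J/2}\big|\le c\,q^{-1/2}.$$

The left side does not depend on $q$, so it is zero.

*Removing $J$.* By $(C_2)$, it follows that

$$\limsup_{n\to\infty}\Big|E\exp\Big(\mathrm i\sum_l\lambda_lS_n(A^l,V^{l,n})\Big)-e^{-v_J/2}\Big|\le\|\lambda\|_1\sqrt{b(J)}.$$

As $J\to\infty$, the right side tends to 0, and $v_J\to\lambda^t\Sigma\lambda$ by dominated convergence. Since $\lambda$ is arbitrary, Lévy's continuity theorem completes the proof. □

### 5.2 Proof of Theorem 1

The distribution function of $D_l$ is monotone and everywhere differentiable on $(0,\infty)$. So $D_l$ has density $c_l\psi_l'$ there, and $(A_1)$, $(A_2)$ and $(A_7)$ give

$$E\big[K(D_l/h_n)1_{\{D_l>0\}}\big]=c_lh_n\int_0^1K(u)\psi_l'(uh_n)\,du=\big(c_ld_l1_{\{l\in\Delta\}}+o(1)\big)\psi(h_n). \tag{8}$$

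A possible atom at 0 contributes at most $K(0)P(D_l\le h_n)=O(\psi(h_n))$. Hence $\mu_{m+l,n}=O(\psi(h_n))$. Since $\phi$ is bounded near $x$, also $\mu_{l,n}=O(\psi(h_n))$.

Assume $(A_4^*)$. Put $G_n=\sqrt{n\psi(h_n)}\,(g_n-Eg_n)$ and $H_n=\sqrt{n\psi(h_n)}\,(f_n-Ef_n)$. Sorting the observations by the value of $Z_i$ gives $G_n=\sum_{l\le m}Q_{l,n}$ and $H_n=\sum_{l>m}Q_{l,n}$, where

$$Q_{l,n}=S_n(A^l,\tilde X^{l,n})+\frac{\mu_{l,n}}{\psi(h_n)}\,\sqrt{n\psi(h_n)}\ \frac{|A_n^l|-E|A_n^l|}{n},\qquad 1\le l\le 2m.$$

The second term tends to 0 in probability by $(A_3)$. For almost every path of $Z$, Proposition 1 applies to the vector of first terms, and its limit $N_{2m}(0,\Sigma)$ does not depend on the path. By bounded convergence of the conditional characteristic functions, the same limit holds unconditionally. Thus

$$(G_n,H_n)\overset{w}{\Longrightarrow}N_2\left(0,\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}\right). \tag{9}$$

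Since $f_n\ge0$, $(A_6)$ gives $Ef_n>0$ for large $n$. The ratio

$$r_n=\frac{Eg_n}{Ef_n}=\frac{\sum_{i<n}E[K_n(X_i)\phi(X_i)]}{\sum_{i<n}E[K_n(X_i)]}$$

is an average of values of $\phi$ on the ball of radius $h_n$ around $x$. Therefore

$$|r_n-\phi(x)|\le\sup_{\|u-x\|\le h_n}|\phi(u)-\phi(x)|\to0. \tag{10}$$

On the event $\{f_n>0\}$, whose probability tends to 1,

$$\sqrt{n\psi(h_n)}\,\big(\widehat\phi_n(x)-r_n\big)=\frac{G_n-r_nH_n}{f_n}.$$

The conclusion follows from (9), (10), $(A_6)$ and Slutsky's lemma.

This argument covers $(A_4)$ as it is used in [1], since in that form it implies $(A_4^*)$. Under $(A_4)$ read literally, the theorem holds vacuously by Proposition 2. □

### 5.3 Proof of Theorem 2

By (10), $\sqrt{n\psi(h_n)}\,|r_n-\phi(x)|\le Lh_n^\beta\sqrt{n\psi(h_n)}\to0$. Now apply Theorem 1. □

### 5.4 Proof of Proposition 2

From Subsection 5.2 we use only (8) and the bound $\mu_{m+l,n}=O(\psi(h_n))$. Both hold under the present assumptions.

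Since $f(x)>0$, some $l\in\Delta$ has $c_l>0$ and $d_l>0$. As $\psi(h_n)\sim\psi_l(h_n)\le1/c_l$, the sequence $\psi(h_n)$ is bounded. Let $\Omega_n=\{0<D_l\le h_n\}$, so that $P(\Omega_n)\to0$ and $P(\Omega_n)\le c_l\psi_l(h_n)$. Put

$$W_n=\frac{K(D_l/h_n)}{\sqrt{\psi(h_n)}}\,1_{\Omega_n}=\Big(\tilde X_0^{m+l,n}+\frac{\mu_{m+l,n}}{\sqrt{\psi(h_n)}}\Big)1_{\Omega_n}.$$

By the Cauchy-Schwarz inequality and (8),

$$\|W_n\|_{L^2}\ge\frac{EW_n}{\sqrt{c_l\psi_l(h_n)}}\to d_l\sqrt{c_l}.$$

Suppose that $(H_2)(ii)$ holds. With $B=\{0\}$, it says that $\tilde X_0^{m+l,n}$ is within $\sqrt{b(J)}$ in $L^2$ of its centered truncation, which is bounded by $2J$. Hence

$$\|W_n\|_{L^2}\le\sqrt{b(J)}+\big(2J+O(1)\big)\sqrt{P(\Omega_n)}\to\sqrt{b(J)}.$$

So $b(J)\ge c_ld_l^2>0$ for every $J$, which contradicts $b(J)\to0$. □
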